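\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PaLD}{\texttt{PaLD}}
\newcommand{\PaNNLD}{\texttt{PaNNLD}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[Lower bounds for partitioned local depth]{Lower bounds for partitioned local depth\\ and its $K$-nearest neighbor variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Partitioned Local Depth (\PaLD) clusters $n$ objects by asking an oracle which of $y$ and $z$ is more similar to $x$. Baron, Darling, Davis and Pettit introduced a $K$-nearest neighbor variant, \PaNNLD, and bounded the oracle calls and post-processing steps of both methods. We prove worst-case lower bounds for all four costs. They hold for randomized algorithms that need only decide whether one marked point is a singleton in the exact clustering.

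\PaLD{} requires $(1+o(1))n^2\log_2 n$ oracle calls, and half as many for metric data. Allowing error probability $\epsilon$ multiplies the expected cost by $1-2\epsilon$. For \PaNNLD, suppose that $K=n^{o(1)}$ and that the neighbor graph is supplied, with degrees at most $n^\gamma$. If $\gamma<1/2$ and $n$ is large, no oracle calls and $O(nK)$ steps suffice. If $\gamma>1/2$, then $\Theta(nK\log n)$ calls are required, and under the Orthogonal Vectors Hypothesis the known time exponent $1+\gamma$ cannot be lowered uniformly over $K=O(\log n)$. On the other hand, $O(2^KK^2n)$ post-processing steps always suffice. Finally, \PaLD{} is at least as hard as counting monochromatic triangles, so its cubic exponent is optimal for combinatorial algorithms under the Boolean matrix multiplication conjecture.
\end{abstract}

\maketitle

{\small\textbf{MSC class:} Primary: 68Q17; Secondary: 62H30, 68P10}

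\bigskip
\begin{center}
\emph{Thou art weighed in the balances, and art found wanting.}
\end{center}
\hspace{4in} Daniel 5:27

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The cost of clustering by triplet comparisons}
Suppose a set $S$ of $n$ objects is accessible only through an oracle which, given $x,y,z$, names the one of $y,z$ that is more similar to $x$. Partitioned local depth (\PaLD), due to Berenhaut, Moore and Melvin \cite{bmm}, turns the answers into a cohesion score for each ordered pair. It joins two objects when both of their scores reach a threshold, and reports the connected components.

Baron, Darling, Davis and Pettit \cite{bddp} introduced a variant, \PaNNLD, which consults the oracle only along the $K$-nearest neighbor graph. With $d_x$ denoting the degree of $x$ in that graph, their paper records four costs:
\begin{enumerate}
\item \PaLD{} makes $O(n^2\log n)$ oracle calls.
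\item \PaLD{} then takes $O(n^3)$ steps. They remark that cubic time seems necessary.
\item \PaNNLD{} makes $O(nK\log n)$ oracle calls.
\item \PaNNLD{} then takes $O(\sum_x d_x^2)$ steps. This is $O(nK^2)$ when all degrees are $O(K)$, but it is quadratic in $n$ on their example of a star metric.
\end{enumerate}
These bounds pay for every cohesion score. A partition carries much less information, so one might hope to reach it more cheaply. We bound from below the cost of a single bit of the partition: whether a marked point forms a cluster by itself.

Our bounds for (1) and (3) are unconditional. They give the leading constant for (1), and for (3) when $K$ grows slowly. Our bounds for (2) and (4) rest on standard hypotheses. For $K=n^{o(1)}$, the cost of \PaNNLD{} jumps when the largest degree passes $n^{1/2+o(1)}$.

\subsection{Earlier work on the cost of local depth}
Work since \cite{bddp} includes:
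\begin{itemize}
\item sequential and parallel cubic algorithms, with a lower bound on data movement for algorithms organized as three nested loops \cite{db};
\item an online algorithm which handles a new point in $O(n^2)$ steps after $O(n^3)$ preprocessing, with applications to outlier detection \cite{fl};
\item rank-based linkage, another way to cluster from comparisons among near neighbors \cite{dgl}.
\end{itemize}
We know of no published lower bound for either clustering that allows arbitrary algorithms.

\subsection{Other sorts of lower bound}
Two of our tools have precedents. Hu, van Melkebeek and Morgan \cite{hmm} use sensitivity to adjacent transpositions to bound the comparisons needed for rank statistics such as that of Mann and Whitney. Section \ref{s:calls} uses the same principle. Recovering a histogram of distances from several kernel sums, as in Section \ref{s:hubs}, is a device from the hardness theory of kernel density estimation \cite{acss,ag}. The main new ingredient is a construction that makes one bit of the clustering depend on the threshold, to high precision.

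\subsection{Outline of the paper}
Section \ref{s:formalism} puts both methods in one notation. Section \ref{s:results} states four theorems. Section \ref{s:balance} turns the star example of \cite{bddp} into a balance on which other ranking systems can be weighed. Sections \ref{s:calls}--\ref{s:hubs} use the balance to prove the theorems.

\section{Ranking systems, ordered graphs, and the cluster graph}\label{s:formalism}

\subsection{Cohesion in terms of pair weights}
A \textbf{ranking system} assigns to each $x\in S$ a strict total order $\prec_x$ on $S$ in which $x$ comes first. Write $xy$ for the pair $\{x,y\}$. The system is \textbf{concordant} if it is induced by one linear order on pairs. Equivalently it comes from a metric, since the pairs may be given increasing lengths in $(1,2)$. A triple is \textbf{cyclic} if $y\prec_x z$, $z\prec_y x$ and $x\prec_z y$.

For \PaNNLD, let $K\ge2$, and let $\Gamma_x$ consist of the first $K$ points after $x$ in $\prec_x$, called its \textbf{friends}. The pair $xy$ is \textbf{promoted} if $y\in\Gamma_x$ or $x\in\Gamma_y$, and \textbf{relegated} otherwise. For \PaLD, all pairs are promoted. Let $\cP_x$ be the neighborhood of $x$ in the graph of promoted pairs, and $d_x:=|\cP_x|$. As in \cite{bddp}, the order $\prec_x$ is adjusted to put $\cP_x$ ahead of all non-neighbors. Our hard instances need no adjustment.

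Give a promoted pair the weight $\omega_{xy}:=1/u_{xy}$, where
\[
u_{xy}:=\big|\{z:z\prec_x y\}\cup\{z:z\prec_y x\}\big|
\]
is the size of its conflict focus. Give a relegated pair the weight $\omega_{xy}:=\phi_n(m_{xy})$, where
\[
m_{xy}:=2+|\cP_x\cup\cP_y|,\qquad
\phi_n(m):=\int_0^1\E\Big[\frac1{m+Y_t}\Big]dt,
\]
and $Y_t$ is Binomial$(n-m,1-t^2)$. For promoted $xv$, put
\begin{equation}\label{e:cohesion}
c_{x,v}:=\sum_{y:\ v\prec_x y,\ x\prec_v y}\omega_{xy},
\qquad\text{and let}\qquad W:=\sum_{xy\in\binom S2}\omega_{xy}.
\end{equation}
The cohesion and threshold of \cite{bddp} are $c_{x,v}/(n-1)$ and $\tau=W/(n(n-1))$.\footnote{See equations (2), (7), (16), Theorem 4.7 and Corollary 4.8 there. Equation (8) and Corollary 3.4 of \cite{bddp} disagree with the definition (2) of $\tau$, and we do not use them. The two descriptions of the conflict focus in their equation (4) differ on cyclic triples. We adopt the second, but our hard instances have no cyclic triples.}

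\begin{defn}
The \textbf{cluster graph} consists of the promoted pairs $xv$ with $\min\{c_{x,v},c_{v,x}\}\ge W/n$. Its components are the \textbf{clusters}, and its isolated points are \textbf{outliers}.
\end{defn}

\subsection{Ordered graph language}\label{s:ordered}
An \textbf{ordered graph} is a graph with a linear order on its edges. Listing the non-edges afterwards, lexicographically, gives a concordant ranking system. Here $u_{xy}$ counts the endpoints of all edges that meet $xy$ and come no later than $xy$. In particular, \emph{$u_{xy}$ depends only on the set of earlier edges, and not on their order.}

A \textbf{$K$-graph} is an ordered graph of minimum degree at least $K$, in which each edge is among the first $K$ at one of its ends. Its edges are then exactly the promoted pairs for \PaNNLD.

\subsection{Size of the threshold}

\begin{lem}\label{l:size}
For \PaLD, $W\le\frac12 n\ln n$. For \PaNNLD{} with $K=n^{o(1)}$, uniformly over ranking systems:
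\begin{enumerate}
\item[(a)] $W=(\frac14+o(1))\,n\ln n$;
\item[(b)] if $xv$ is promoted and $d_x,d_v\le n^{3/4}$, then $c_{x,v}\ge\frac12\ln(n/d_x)-o(\ln n)$.
\end{enumerate}
\end{lem}

\begin{proof}
If $y$ is the $r$-th neighbor of $x$, then $u_{xy}\ge r+1$. So promoted pairs have total weight at most $\frac12\sum_x\ln(d_x+1)$, which proves the first claim.

For \PaNNLD{} we have $\sum_x d_x\le2nK$, so by concavity that total is at most $\frac n2\ln(2K+1)=o(n\ln n)$. Call $y$ light if $d_y\le K\ln n$. All but $o(n)$ points are light. By Lemma \ref{l:phi}(a),
\[
n\phi_n(m)=\tfrac12\ln(n/m)+O(1).
\]
Thus each relegated pair weighs at most $(\frac12+o(1))(\ln n)/n$. The $(1-o(1))n^2/2$ relegated pairs of light points attain this asymptotically, giving (a). For (b), each of the $(1-o(1))n$ light points $y\notin\cP_x\cup\cP_v$ occurs in the sum for $c_{x,v}$, with $m_{xy}\le d_x\,n^{o(1)}$.
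\end{proof}

\section{The outlier problem}\label{s:results}

\subsection{Model of computation}
The \textbf{outlier problem} asks whether a marked point is an outlier. An algorithm may query any triple, adaptively. For \PaNNLD{} it receives all friend sets for free. Fix $0\le\epsilon<1/2$. Let $q_\epsilon$ be the least worst-case expected number of oracle calls, among randomized algorithms that err with probability at most $\epsilon$ on each instance.

Put $R:=\lceil\ln^3n\rceil$. We accept either answer when shifting the threshold $W/n$ by at most $2^{-R}/n$ would change it. This tolerance strengthens the lower bounds, and it lets the algorithms work with numbers of $O(K+R)$ bits. Upper bounds count arithmetic and dictionary operations as \emph{steps}. Lower bounds on \emph{time} refer to a randomized word RAM. Throughout, $n$ is sufficiently large.

\subsection{Oracle calls}

\begin{thm}[ORACLE CALLS FOR \PaLD]\label{t:paldcalls}
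For the \PaLD{} outlier problem:
\begin{enumerate}
\item[(a)] over all ranking systems, $q_\epsilon=(1-2\epsilon+o(1))\,n^2\log_2n$;
\item[(b)] over concordant ranking systems, $q_\epsilon=(1-2\epsilon+o(1))\,\frac12n^2\log_2n$.
\end{enumerate}
\end{thm}

In both cases, deciding one bit without error costs asymptotically as much as learning every comparison.

\begin{thm}[ORACLE CALLS FOR \PaNNLD]\label{t:panncalls}
Fix $\gamma\in(0,1]$. Consider \PaNNLD{} with $2\le K=n^{o(1)}$ and all $d_x\le n^\gamma$.
\begin{enumerate}
\item[(a)] If $\gamma<1/2$, every promoted pair is in the cluster graph. So the clusters can be found with no oracle calls and $O(nK)$ steps.
\item[(b)] If $\gamma>1/2$, then
\[
\tfrac14(1-2\epsilon)-o(1)\le\frac{q_\epsilon}{\gamma nK\log_2n}\le1-2\epsilon+o(1).
\]
The factor $\frac14$ may be removed if $K\to\infty$. The lower bounds hold for concordant systems.
\end{enumerate}
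\end{thm}

\subsection{Post-processing}

\begin{thm}[TIME FOR \PaLD]\label{t:paldtime}
Counting the monochromatic triangles of an edge-colored graph on $N$ vertices reduces, in $N^{2+o(1)}$ time, to $(\log N)^{O(1)}$ concordant instances of the \PaLD{} outlier problem with $n=7N$.
\end{thm}

\textbf{Remark:} The Boolean matrix multiplication (BMM) conjecture is equivalent to the assertion that no combinatorial algorithm detects a triangle in $O(N^{3-\delta})$ time for any $\delta>0$ \cite{vw}. Here ``combinatorial'' is the customary informal exclusion of fast matrix multiplication. Our reduction uses only sorting and scalar arithmetic. Under that conjecture, it confirms the cubic exponent suggested in \cite[Section 3.4]{bddp} for such algorithms.

\medskip
The \textbf{Orthogonal Vectors Hypothesis} (OVH) concerns two lists of $N$ vectors in $\{0,1\}^{c\log N}$. It says that for each $\delta>0$ there is $c$ such that no randomized $O(N^{2-\delta})$ time algorithm decides whether a vector of the first list is orthogonal to one of the second. It follows from the randomized Strong Exponential Time Hypothesis \cite{wil}.

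\begin{thm}[TIME FOR \PaNNLD]\label{t:panntime}
\leavevmode
\begin{enumerate}
\item[(a)] Assume OVH. For all $\gamma\in(1/2,1]$ and $\delta>0$, there is $C$ such that no $O(n^{1+\gamma-\delta})$ time algorithm solves the \PaNNLD{} outlier problem on all concordant instances with $K\le C\log n$ and $\max_x d_x\le n^\gamma$.
\item[(b)] For any ranking system and any $K$, once the sets $\cP_x$ are sorted, all cohesions and clusters can be computed in $O(2^KK^2n)$ steps, whatever the degrees.
\end{enumerate}
\end{thm}

\textbf{Remark:} Since $\sum_xd_x^2\le2Kn^{1+\gamma}$, the algorithm of \cite{bddp} attains the exponent in (a). Part (b) shows that (a) cannot extend to $K=o(\log n)$. It also handles the star example of \cite{bddp}, where $K=2$, in linearly many steps. Table \ref{t:summary} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Oracle calls ($\epsilon=0$) & Time exponent\\ \hline
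\PaLD, general & $\sim n^2\log_2n$ & $3$ (combinatorial, under BMM)\\
\PaLD, concordant & $\sim\frac12n^2\log_2n$ & $3$ (combinatorial, under BMM)\\ \hline
\PaNNLD, $\gamma<1/2$ & $0$ & at most $1$\\
\PaNNLD, $\gamma>1/2$, $K=o(\log n)$ & $\Theta(nK\log n)$ & $1$\\
\PaNNLD, $\gamma>1/2$, $K\le C\log n$ & $\Theta(nK\log n)$ & $\to1+\gamma$ as $C\to\infty$ (under OVH)\\ \hline
\end{tabular}
\medskip
\caption{\textit{Worst-case cost of the outlier problem.}}\label{t:summary}
\end{table}

\section{The star graph as a balance}\label{s:balance}

\subsection{Loads and readings}
We treat two settings together: \PaLD, where we put $\gamma:=1$, and \PaNNLD{} with $K=n^{o(1)}$ and fixed $\gamma\in(1/2,1]$. With $H_j$ denoting the $j$-th harmonic number, set
\[
n_0:=\Big\lfloor n-\frac{11n}{\ln n}\Big\rfloor,\quad
g:=\lfloor n^{\min\{\gamma,3/4\}}\rfloor,\quad
j_0:=\lceil n^{1/5}\rceil,\quad
w^*:=n(H_g-H_{j_0})\le n\ln n.
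\]

\begin{defn}
A \textbf{load} $G$ has at most $n_0$ points. For \PaLD{} it is a ranking system without cyclic triples. For \PaNNLD{} it is a $K$-graph with degrees at most $n^\gamma$. Its \textbf{weight} $W(G)$ is the sum of $\omega_{xy}$ over its own pairs, using $\phi_n$ for the relegated ones. Two loads are \textbf{alike} if they have the same points and each point has the same degree in both.
\end{defn}

\begin{prop}[BALANCE]\label{p:balance}
Each load $G$ has a \textbf{reading} $\rho(G)\in[1,w^*]$, and for each $w\in[0,w^*]$ it extends to an $n$-point instance $I(G,w)$ of the outlier problem, with these properties.
\begin{enumerate}
\item[(i)] If $G$ and $G'$ are alike, then $\rho(G)-\rho(G')=W(G)-W(G')$.
\item[(ii)] The only acceptable answer is ``outlier'' if $\rho(G)\ge w+2^{2-R}$, and ``not an outlier'' if $\rho(G)\le w-2^{2-R}$.
\item[(iii)] For fixed $w$, loads with the same points and promoted pairs give the same marked point. They give the same oracle answers, except where two promoted pairs of the load are compared.
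\item[(iv)] $I(G,w)$ has no cyclic triples, has degrees at most $n^\gamma$, and is concordant if $G$ is. Its sorted neighbor lists can be built in time $n^{2+o(1)}$ for \PaLD, and $n^{1+o(1)}$ for \PaNNLD.
\end{enumerate}
\end{prop}

The balance has two working parts. A star serves as a coarse pointer, because the size of its central cluster is determined by $W$. A counterweight makes the fine adjustment.

\subsection{The counterweight}

\begin{lem}\label{l:counter}
There is an ordered forest with $O(n^{4/5})$ vertices and degrees at most $R$, in which each edge has an end of degree at most $2$, with the following property. For any real $s$ with $|s|\le n^{4/5}$, transposing some disjoint pairs of consecutive edges changes $\sum_e1/u_e$ by an amount within $2^{-R}$ of $s$. The transpositions can be found in $n^{1+o(1)}$ time.
\end{lem}

\begin{proof}
For $r\ge3$, form a tree by listing $r-3$ pendant edges at a vertex $h$, followed by the edges $y'y''$, $hy$, $hy'$. Then $u_{hy}=r-1$ and $u_{hy'}=r+1$. Transposing the last two edges makes both sizes equal to $r$. The two states of the tree differ in weight by
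\[
a_r:=\frac1{r-1}-\frac2r+\frac1{r+1}.
\]
Take $\Lambda_r$ copies in each state, where $\Lambda_3:=\lceil13n^{4/5}\rceil$ and $\Lambda_r:=R^3$ for $4\le r\le R$. We can then change the weight by any $\sum_r\lambda_ra_r$ with integers $|\lambda_r|\le\Lambda_r$.

We have $1=12a_3$ and, for integers $p\ge2$,
\begin{equation}\label{e:unit}
\frac1p=(10-2p)a_3+\sum_{r=3}^{p-1}(p-r)a_r,
\end{equation}
since the two sides agree at $p=2,3$ and have equal second differences.

By the prime number theorem, the product $\Pi$ of the primes $p\le R$ exceeds $2^R$. Round $s$ to the nearest multiple of $1/\Pi$. The Chinese remainder theorem writes the result as $\lambda+\sum_{p\le R}n_p/p$, with integers $0\le n_p<p$ and $|\lambda|\le|s|+R$. Substituting (\ref{e:unit}) gives $|\lambda_3|\le12|s|+O(R^3)$, and $|\lambda_r|\le R^3$ for $r\ge4$. The calculation needs only numbers of $O(R)$ bits.
\end{proof}

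\subsection{Assembly}
The \textbf{pointer} has points $v_1,\dots,v_g$. Its pairs $v_iv_j$, with $i<j$, are ordered by $j$ and then by $i$. This is the ranking system of the star in \cite[Section 5.5]{bddp}. For \PaNNLD{} keep only the pairs with $i\le K$, which form a $K$-graph.

\subsubsection{Assembly for \PaNNLD}
For each forest vertex of degree $d<K$, create a private $(K+1)$-clique, and join the vertex to $K-d$ points of the clique. List clique edges before the forest edges and joining edges after them. In every state of the counterweight this is a $K$-graph, on $n^{4/5+o(1)}$ points.

Take its disjoint union with the load and the pointer. Split the remaining points into blocks of between $K+1$ and $2K+1$ points, and put a fixed $K$-graph on each block.

\subsubsection{Assembly for \PaLD}
Let $b:=\lceil5n/\ln n\rceil$. The \textbf{ballast} is the complete bipartite graph with sides of size $b$, listed as $b$ successive perfect matchings. Each edge of the $k$-th matching has $u=2k$, so the ballast weighs $bH_b/2\ge2n$.

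Let $S_0$ be the disjoint union of the load, the counterweight, the ballast, and enough extra points to make $|S_0|=n-g$. List the pairs in six groups: load pairs, counterweight edges, ballast edges, other pairs of $S_0$, pointer pairs, and pairs joining $S_0$ to the pointer. Order the fourth and sixth groups lexicographically. Each point ranks the others by this list, using the load's own rankings within the first group. A triple not inside the load contains at most one load pair, so it is not cyclic.

\subsection{Proof of Proposition \ref{p:balance}}
For a promoted pair $v_iv_j$ with $i<j$, we have $u_{v_iv_j}=j$. The sum for $c_{v_i,v_j}$ runs over $v_{j+1},\dots,v_g$ and the points outside the pointer. Hence
\begin{equation}\label{e:pointer}
c_{v_i,v_j}=H_g-H_j+\kappa,
\end{equation}
where $\kappa=(n-g)/n$ for \PaLD, and $\kappa=\sum_{y\text{ outside}}\phi_n(g+1+d_y)$ for \PaNNLD.

Let $j\ge j_0$. For \PaLD, the reverse cohesion $c_{v_j,v_i}$ also equals (\ref{e:pointer}). Pairs joining $v_j$ to later pointer points have smaller cohesion, and pairs joining it to $S_0$ have cohesion zero. For \PaNNLD, the only neighbors of $v_j$ are $v_1,\dots,v_K$, and Lemma \ref{l:size} gives $c_{v_j,v_i}\ge(\frac12-o(1))\ln n>W/n+1$. In both settings, therefore,
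\begin{equation}\label{e:criterion}
v_j\text{ is an outlier}\iff W-n\kappa>n(H_g-H_j).
\end{equation}

Define $\rho(G):=W-n\kappa$, with the counterweight in its initial state. Replacing $G$ by an alike load changes neither $\kappa$ nor the weight of any pair not inside the load. This gives (i).

Next we check the range of $\rho$. For \PaLD, the ballast and Lemma \ref{l:size} give $n\le\rho(G)\le\frac12n\ln n$, while $w^*=(0.55+o(1))n\ln n$. For \PaNNLD, we have
\[
W=(\tfrac14+o(1))n\ln n,\qquad 0\le\kappa\le\tfrac12\ln(n/g)+O(1),\qquad w^*\ge(0.3-o(1))n\ln n.
\]
Since $\gamma>1/2$, these again give $n\le\rho(G)\le w^*$.

Consecutive values of $n(H_g-H_j)$, for $j_0\le j\le g$, differ by at most $n^{4/5}$. Given $w$, choose $j$ so that $s:=n(H_g-H_j)-w$ satisfies $|s|\le n^{4/5}$. Mark $v_j$, and set the counterweight for this $s$ by Lemma \ref{l:counter}. By Section \ref{s:ordered}, the transpositions affect no other pair weight. The two sides of the inequality in (\ref{e:criterion}) now differ by $\rho(G)-w$, up to an error of $2^{-R}$. This gives (ii).

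Neither $j$ nor $s$ depends on $G$, which gives (iii). Property (iv) follows from the construction. \qed

\begin{cor}\label{c:weigh}
The difference in weight of two alike loads can be found to within $O(2^{-R})$ by solving $O(R)$ instances of the outlier problem.
\end{cor}

\begin{proof}
Find each reading by bisection on $w$, using (ii), and apply (i).
\end{proof}

With a randomized solver, we repeat each test $O(\log n)$ times and take the majority.

\section{Counting oracle calls}\label{s:calls}

\subsection{Switches and interleavings}
Let $hy$ and $hy'$ be promoted pairs of a load. Call $(h;y,y')$ a \textbf{switch} if $y'$ immediately follows $y$ in $\prec_h$, and
\[
h\prec_yy',\qquad h\prec_{y'}y,\qquad u_{hy'}\ge u_{hy}+2.
\]
To \textbf{throw} the switch is to transpose $y$ and $y'$ in $\prec_h$. This changes just one oracle answer. It raises $u_{hy}$ by one, lowers $u_{hy'}$ by one, and leaves other focus sizes unchanged. Writing $a$ for the old value of $u_{hy}$, the weight falls by at least
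\begin{equation}\label{e:drop}
\frac1{a(a+1)}-\frac1{(a+1)(a+2)}\ge\frac2{n^3}.
\end{equation}

Let $Y_1,\dots,Y_L$ be disjoint sets of size $M$, and let $\pi_t:Y_t\to Y_{t+1}$ be bijections. Their \textbf{interleaving} takes each $y\in Y_1$ in a fixed order, and lists the chain $y,\pi_1y,\pi_2\pi_1y,\dots$. Two consecutive points of a chain form a \textbf{link}.

\begin{lem}\label{l:sort}
Consider a family of loads with common points, promoted pairs and (for \PaNNLD) friend sets. Suppose that:
\begin{enumerate}
\item their orders $\prec_h$ contain interleavings of fixed sets of size $M\ge n^{1/3}$, in disjoint intervals;
\item the members correspond to all $(M!)^J$ choices of the $J\ge1$ bijections involved;
\item every link is a switch, and throwing it gives a load, with the same friend sets in the case of \PaNNLD.
\end{enumerate}
Let an algorithm have error at most $\epsilon$ on every $I(G,w)$, where $G$ is a member or a member with one link thrown. Then on one such instance its expected number of calls is at least $(1-2\epsilon-o(1))JM\log_2M$.
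\end{lem}

\begin{proof}
All readings lie in $[1,w^*]$. By pigeonhole, for some $w\in[0,w^*]$ there is a subfamily $\mathcal F$ of at least $n^{-5}(M!)^J$ members whose readings lie in $[w+\frac12n^{-3},\,w+\frac32n^{-3}]$.

For $G\in\mathcal F$, the answer on $I(G,w)$ is ``outlier''. By (\ref{e:drop}), throwing any link reverses the answer. Run the algorithm on both instances with the same coins. The runs agree unless that link is queried, so it is queried on $I(G,w)$ with probability at least $1-2\epsilon$.

Choose $G$ uniformly from $\mathcal F$, and assume that no query is repeated. Let $Q$ count all calls, and let $X$ count the calls that query links. Then $\E X\ge(1-2\epsilon)JM$.

Now fix the coins. The \emph{record} of a run states, for each call, its answer and whether it queried a link. A record determines the queries made. So it reveals $X_i$ values of the $i$-th bijection, where $\sum_iX_i=X$. Since $M!/(M-k)!\ge(M!)^{k/M}\ge(M/e)^k$, the probability $p$ of the record satisfies
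\[
p\le n^5\prod_i\frac{(M-X_i)!}{M!}\le n^5(e/M)^X.
\]

Records form a prefix-free set of words over four letters. Put $\beta:=1/\ln M$. Give each of the two link letters mass $\beta/2$, and each other letter mass $(1-\beta)/2$. Let $\mu$ be the product of the masses in a record. The values of $\mu$ sum to at most one, and $\mu\ge((1-\beta)/2)^Q\beta^X$. Gibbs' inequality $\E\log_2(1/p)\le\E\log_2(1/\mu)$ now yields
\[
\E Q\cdot\log_2\frac2{1-\beta}\ge\E X\cdot\log_2\frac{\beta M}e-5\log_2n.
\]
Average over the coins to finish.
\end{proof}

\subsection{Proof of Theorem \ref{t:paldcalls}}
For the upper bounds it suffices to treat $\epsilon=0$. Indeed, with probability $2\epsilon$ an algorithm may skip all work and toss a fair coin.

\medskip\noindent\textbf{Upper bounds:}
Sorting each $\prec_x$ takes at most $n^2\log_2n$ calls in total.

A concordant system is an acyclic orientation of the line graph of the complete graph. An acyclic orientation is determined by its in-degrees, by repeatedly deleting sources. So there are at most $(2n)^{\binom n2}$ concordant systems.

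Following Fredman \cite{fre}, sort each $\prec_x$ by insertion. Weight each possible position of the next element by the fraction $f$ of the still consistent systems that place it there. By \cite{gm}, some binary search identifies each position with $f>0$ in at most $\log_2(1/f)+2$ comparisons. The logarithms telescope, for a total of at most $\binom n2\log_2(2n)+2n^2$ calls.

\medskip\noindent\textbf{Lower bound in (b):}
Let $L:=\lceil\ln n\rceil$ and $M:=\lfloor n_0/L\rfloor-1$. Take disjoint $M$-sets $A_1,\dots,A_L$ and extra points $z_1,\dots,z_L$. Enumerate $A_1$, then $A_2$, and so on, as $h_1,h_2,\dots$. Order the pairs as follows:
\begin{enumerate}
\item for all $t$, the pairs joining $A_t$ to $z_1,\dots,z_t$;
\item for each $h_a\in A_i$ in turn, the pairs joining $h_a$ to $A_{i+1},\dots,A_L$, in an interleaving of these sets;
\item all remaining pairs.
\end{enumerate}
Suppose $y\in A_t$ is in position $r$ of the interleaving at $h_a$. The conflict focus of $h_ay$ consists of $h_1,\dots,h_a$, the first $r$ points of that interleaving, and $z_1,\dots,z_t$. Its size $a+r+t$ rises by two along a link. The pair formed by the two ends of the link comes later in the order, so every link is a switch. Throwing it transposes two consecutive pairs, which preserves concordance.

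Here $J=M\binom{L-1}2$, so $JM\log_2M\sim\frac12n^2\log_2n$. Apply Lemma \ref{l:sort}.

\medskip\noindent\textbf{Lower bound in (a):}
Keep $L$, and put $M:=\lfloor n_0/L^3\rfloor$ and $N:=L^2M$. Take parts $A_1,\dots,A_L$, each a copy of $\mathbf Z_L\times\mathbf Z_L\times\{1,\dots,M\}$. For $x,y$ in different parts, let $\ell(x,y)\in\{0,\dots,L-1\}$ be the first coordinate of $x$ plus the second coordinate of $y$, modulo $L$. For fixed $x$, the pair $(\ell(x,y),\ell(y,x))$ takes each value $M$ times in each other part.

Let $x$ rank the other parts in order of index. It ranks the rest of its own part last, by a fixed enumeration of that part. Within another part, $x$ ranks points $y$ by increasing $\ell(x,y)$. Each of the resulting $L$ segments is an interleaving of the sets on which $\ell(y,x)=0,1,\dots,L-1$.

There are no cyclic triples, even after a throw. If a triple meets one part or three parts, its two earliest points prefer each other. Otherwise its two points in a common part both prefer the third point.

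Let $\operatorname{pos}_x(y)\in\{1,\dots,N\}$ be the rank of $y$ under $\prec_x$ within the part of $y$. For $x\in A_i$ and $y\in A_j$ with $i\ne j$,
\[
u_{xy}=(\max\{i,j\}-2)N+\operatorname{pos}_x(y)+\operatorname{pos}_y(x).
\]
Along a link from $y$ to $y'$ at $x$, the term $\operatorname{pos}_x$ rises by one, and
\[
\operatorname{pos}_{y'}(x)>\ell(y',x)LM=(\ell(y,x)+1)LM\ge\operatorname{pos}_y(x).
\]
Both $y$ and $y'$ prefer $x$ to each other, so every link is a switch.

Here $J=LN\cdot L(L-1)^2$, so $JM\log_2M\sim n^2\log_2n$. Apply Lemma \ref{l:sort}. \qed

\subsection{Proof of Theorem \ref{t:panncalls}}
If $\gamma<1/2$, Lemma \ref{l:size} gives $c_{x,v}\ge(\frac{1-\gamma}2-o(1))\ln n>W/n$ for every promoted pair. This proves (a).

For the upper bound in (b), sort each $\cP_x$ as in \cite{bddp}, and use the coin toss above. Since $d_x\ge K$ and $\sum_xd_x\le2nK$, the sorting costs at most
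\[
\sum_xK\log_2d_x+\sum_x(d_x-K)\log_2d_x\le nK\log_2(2K)+\gamma nK\log_2n.
\]

For the lower bound, let $L:=\lceil\sqrt K\rceil$ and $M:=\lfloor n^\gamma/(L\ln n)\rfloor$. Form the complete bipartite graph between hubs $z_1,\dots,z_K$ and leaves $A_0\cup\dots\cup A_L$, where $|A_0|=K$ and the other sets have size $M$. Order its edges as follows:
\begin{enumerate}
\item all edges at $A_0$;
\item for $1\le t\le L$, the edges joining $A_t$ to $z_1,\dots,z_{t-1}$;
\item for $a=L,\dots,K$ in turn, the edges from $z_a$ to $A_1,\dots,A_L$, interleaved;
\item all remaining edges.
\end{enumerate}
This is a $K$-graph with degrees at most $n^\gamma$. The friends of each leaf are the hubs, and the friends of each hub are $A_0$. A throw changes neither.

If $y\in A_t$ is in position $r$ of the interleaving at $z_a$, then $u_{z_ay}=K+r+t+a-L$. No two leaves are adjacent, so every link is a switch.

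Let the load consist of as many disjoint copies as fit in $n_0$ points, each with its own bijections. There are $(1-o(1))n/(LM)$ copies, so
\[
JM\log_2M\sim\gamma n\,(K-L+1)(1-1/L)\log_2n.
\]
The product $(K-L+1)(1-1/L)$ is at least $K/4$, and it is asymptotic to $K$ as $K\to\infty$. Apply Lemma \ref{l:sort}. \qed

\section{Weighing monochromatic triangles}

\subsection{From colors to focus sizes}
Suppose the given graph has $\Delta$ monochromatic triangles, with integers as colors. Let $V$ be the union of three copies $X,Y,Z$ of its vertex set. Give each pair joining different copies the color of the corresponding edge. If there is no such edge, give the pair a new color of its own. Then $6\Delta$ triples of $X\times Y\times Z$ are monochromatic.

Order the pairs of $V$ by listing first those inside a copy, in a fixed order, and then the others by color. Break ties by an ordering of the three classes $XY,XZ,YZ$, and then arbitrarily. We use four orderings of the classes. One has $XY$ first and one has $XY$ last, and these get sign $+$. The two with $XY$ in the middle get sign $-$. Write $\langle\cdot\rangle$ for the signed sum over the four.

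Let $F$ count the triples $(x,y,z)\in X\times Y\times Z$ whose first side is $xy$. If $a,b,c$ are the colors of $xy,xz,yz$, then
\[
1_{\{a=b=c\}}=(1_{\{a\le b\}}-1_{\{a<b\}})(1_{\{a\le c\}}-1_{\{a<c\}}).
\]
Hence $\langle F\rangle=6\Delta$.

Compute focus sizes within $V$. Their total is $2\binom{3N}2+2\binom{3N}3$ in any order, because each triple contributes to its two later sides. Pairs inside $X$ or inside $Y$ have the same size in all four orders. The sizes over $X\times Y$ total $3N^3-F$. So, with $\mathcal E$ denoting the set of pairs that meet $Z$,
\begin{equation}\label{e:linear}
6\Delta=\Big\langle\sum_{e\in\mathcal E}u_e\Big\rangle.
\end{equation}

\subsection{Proof of Theorem \ref{t:paldtime}}
The balance measures sums of reciprocals, so we must recover (\ref{e:linear}) from these.

Let $k:=\lceil5\log_2N\rceil$, and add $3N+k$ new points to $V$. For $3N\le t\le3N+k$, form a load $G_t$ by listing the pairs that join $Z$ to the first $t$ new points, then the pairs of $V$, then the rest. It has $6N+k\le n_0$ points when $n=7N$.

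Pairs containing a new point have the same weight in all four orders. So Corollary \ref{c:weigh} supplies, to within $O(2^{-R})$,
\[
f(t):=\langle W(G_t)\rangle=\Big\langle\sum_{e\in\mathcal E}\frac1{u_e+t}\Big\rangle+\Big\langle\sum_{e\in\binom V2\setminus\mathcal E}\frac1{u_e}\Big\rangle.
\]
The last term does not depend on $t$.

Below, $t$ and $t'$ range from $3N$ to $3N+k$. Put $\sigma_1:=\sum_tt$ and $\sigma_2:=\sum_{t\le t'}tt'$, and define $\mu_t$ by the partial fraction expansion
\[
\Psi(u):=\frac{u^k(u^2-\sigma_2)}{\prod_t(u+t)}=u-\sigma_1+\sum_t\frac{\mu_t}{u+t}.
\]
At infinity, $\Psi(u)=(u-\sigma_2/u)(1-\sigma_1/u+\sigma_2/u^2-\cdots)$ has no $1/u$ term. Thus $\sum_t\mu_t=0$. Evaluating residues gives $|\mu_t|\le t^k(t^2+\sigma_2)=2^{O(\log^2N)}$.

For $2\le u\le3N$, each factor $u/(u+t)$ is at most $\frac12$, so $|\Psi(u)|=O(2^{-k}k^2N^2)=o(N^{-2})$. Sum the expansion over $u=u_e$ for $e\in\mathcal E$, and take signed sums. By (\ref{e:linear}),
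\[
6\Delta=-\sum_t\mu_tf(t)+o(1).
\]
The weighing errors contribute $2^{O(\log^2N)-R}=o(1)$, so rounding gives $\Delta$. We have used $O(kR)$ instances, each built in $N^{2+o(1)}$ time. \qed

\section{Complexity in the presence of hubs}\label{s:hubs}

\subsection{From orthogonal vectors to loads}
Take two lists of $N$ vectors in $\{0,1\}^{d-1}$, where $2\le d=O(\log N)$. Append a $0$ to every vector. Then replace each $0$ by $2$ in the second list. Two of the resulting words differ in all $d$ positions exactly when they come from different lists and were orthogonal.

Cut each list into $\lceil N/B\rceil$ pieces of size at most $B:=\lceil N^{2\gamma/(1+\gamma)}\rceil$. For each choice of one piece from each list, form a \textbf{block} containing $2d$ copies of each of their words. Let $\nu_i$ count the pairs of words that lie in a common block and have Hamming distance $i$. An orthogonal pair exists exactly when $\nu_d>0$.

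For $0\le\ell\le d$, let $K:=d+\ell$, and append $\ell$ more zeros to every word. The load $G_\ell$ has a leaf for each word of each block. It has a hub for each triple (block, position, letter) that occurs. Join each leaf to its $K$ hubs, and order the edges by position, breaking ties arbitrarily.

Hub degrees lie between $2d\ge K$ and $4dB$, so this is a $K$-graph. It has $O(dN^2/B)$ points. It therefore meets the size and degree limits for a load when
\[
n:=\lceil N^{2/(1+\gamma)}\ln^3N\rceil.
\]

We also need a reference load. Within each block, redistribute the letters at each position so that they are nondecreasing from the first word to the last. The new words define a load $G'_\ell$, and $G_\ell,G'_\ell$ are alike. Each block now has at most $2d+1$ distinct words, so the corresponding counts $\nu'_i$ can be found in $n^{1+o(1)}$ time.

\subsection{Proof of Theorem \ref{t:panntime}(a)}
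Compare the weights of $G_\ell$ and $G'_\ell$ by type of pair.
\begin{enumerate}
\item The $r$-th edge at a hub of position $i$ has $u=r+i$. So promoted pairs have equal total weight in the two loads.
\item Relegated leaf--hub pairs, and pairs from different blocks, have $m_{xy}=2+d_x+d_y$. Their totals also agree, since all degrees agree and all leaves have degree $K$.
\item For pairs of hubs in a common block, we compute both totals directly. Counting common neighbors takes $O(nK^2)$ steps, and Lemma \ref{l:phi}(b) supplies the values of $\phi_n$.
\item Two leaves of a common block at distance $i$ have $m_{xy}=K+2+i$.
\end{enumerate}
Corollary \ref{c:weigh} therefore supplies, to within $O(2^{-R})$, the numbers
\[
\sum_{i=0}^d(\nu_i-\nu'_i)\,\phi_n(d+2+\ell+i),\qquad0\le\ell\le d.
\]
By Lemma \ref{l:phi}(c), the inverse of the coefficient matrix has norm at most $n2^{O(d^2\log d)}=2^{o(R)}$. So solving the system, with coefficients accurate to $2R$ bits, and rounding recovers $\nu_d$.

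We may assume $\delta\le1/2$. Suppose the outlier problem can be solved in $O(n^{1+\gamma-\delta})$ time for $K\le2d$. We made $(\log n)^{O(1)}$ tests, and did $n^{1+o(1)}$ other work. The total time is $n^{1+\gamma-\delta+o(1)}\le N^{2-\delta+o(1)}$.

Take the dimension $c\log N$ that OVH provides for $\delta/2$. Since $n\ge N$, we have $2d\le C\log n$ for a constant $C$ depending only on $c$. For this $C$, the supposed algorithm contradicts OVH. \qed

\subsection{Proof of Theorem \ref{t:panntime}(b)}
We use two familiar devices for sparse graphs: listing short paths and triangles \cite{cn}, and summing over subsets of out-neighborhoods \cite{dgmr}.

\medskip\noindent\textbf{Special pairs:}
Call a path $x,z,y$ of promoted pairs \emph{tame} if $x$ or $y$ is in $\Gamma_z$. There are at most $K\sum_zd_z\le2nK^2$ tame paths, and we list them. Call a pair \emph{special} if it is promoted or forms the ends of a tame path.

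If a path $x,z,y$ is not tame, then $z\in\Gamma_x\cap\Gamma_y$. So $O(nK^3)$ steps list the common neighbors of all special pairs. This gives all triangles and, with the ranks, all weights of special pairs. Every other pair has weight
\[
\tilde\omega_{xy}:=\phi_n(2+d_x+d_y-|\Gamma_x\cap\Gamma_y|).
\]
Extend $\phi_n$ by zero outside $\{2,\dots,n\}$, so that $\tilde\omega$ is defined for all pairs.

\medskip\noindent\textbf{Reduction to lists:}
Inclusion--exclusion in (\ref{e:cohesion}) gives
\[
c_{x,v}=\sum_{y\ne x}\omega_{xy}
-\sum_{\substack{y\in\cP_x\\y\preceq_xv}}\omega_{xy}
-\sum_{\substack{y\in\cP_v\\y\prec_vx}}\omega_{xy}
+\sum_{\substack{y\in\cP_x\cap\cP_v\\y\prec_xv,\ y\prec_vx}}\omega_{xy}.
\]
The second sum is a prefix sum of known weights, and the fourth runs over listed triangles. The first and third sums, and $W$, reduce to one task: for each $x$ in a list, add up $\omega_{xy}$ over the earlier members $y$. The lists are $S$ in a fixed order, its reverse, and each $\cP_v$ in the order $\prec_v$.

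In $\cP_v$, pairs that meet $\Gamma_v$ correspond to tame paths. Add their terms directly, and delete $\Gamma_v$ from the list. Each point now lies in at most $K+2$ lists. We may therefore replace $\omega$ by $\tilde\omega$, and correct for special pairs in $O(nK^3)$ steps.

\medskip\noindent\textbf{Scanning the lists:}
Put $\psi_0:=\phi_n$ and $\psi_{k+1}(a):=\psi_k(a-1)-\psi_k(a)$. By Lemma \ref{l:phi}(b), the values needed can be tabulated in $O(nK)$ steps. Newton's difference formula says
\[
\tilde\omega_{xy}=\sum_{T\subseteq\Gamma_x\cap\Gamma_y}\psi_{|T|}(2+d_x+d_y).
\]
For each list and each $T$ that occurs, scan the sublist of points $x$ with $T\subseteq\Gamma_x$. Write $\psi:=\psi_{|T|}$. Maintain the number $N_a$ of earlier points of degree $a$. Also maintain the sum $E_a$ of $\psi(2+a+d_y)$ over earlier points $y$ with $d_y>a$. The sum required at $x$ is
\[
E_{d_x}+\sum_{a\le d_x}N_a\,\psi(2+d_x+a).
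\]
Evaluating this and updating the counters takes $O(d_x)$ steps. Each point is in at most $2^K(K+2)$ sublists, and $\sum_xd_x\le2nK$. The total is $O(2^KK^2n)$ steps, which absorbs the other costs. \qed

\section{Conclusions and future work}

The threshold ties each point's cluster to comparisons made throughout the data set, and the star graph can read that threshold accurately enough to expose a single comparison. As a result, the sorting in \cite{bddp} is optimal to leading order for \PaLD{} on general ranking systems, while on metric data asymptotically half of it can be saved. For \PaNNLD{} with $K=n^{o(1)}$, the sorting is unnecessary when $\gamma<1/2$ and optimal up to a constant when $\gamma>1/2$.

Our hard instances are near-ties between a cohesion and the threshold. The theorems therefore do not rule out fast approximations with a fixed margin, or faster algorithms for low-dimensional data. We also leave open the boundary case $\gamma=1/2$, and the time exponent of \PaLD{} when fast matrix multiplication is allowed.

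\appendix

\section{The weight of a relegated pair}

\begin{lem}\label{l:phi}
Let $2\le m\le n$.
\begin{enumerate}
\item[(a)] $n\phi_n(m)=\frac12\ln(n/m)+O(1)$, uniformly in $m$.
\item[(b)] With $b_k:=4^{-k}\binom{2k}k$,
\[
\phi_n(m)=\Big(\sum_{k=0}^{n-m}\frac{b_k}{n-k}\Big)\Big/\sum_{k=0}^{n-m}b_k.
\]
Hence $\phi_n$ can be tabulated in $O(n)$ steps, and to $O(R)$ bits in $n^{1+o(1)}$ time.
\item[(c)] If $3d+2\le n$, the matrix $\Phi:=(\phi_n(d+2+\ell+i))_{0\le\ell,i\le d}$ has least eigenvalue at least $(2n+1)^{-1}((3d+2)!)^{-(d+1)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\sigma:=s+(1-s)t^2$. Since $1/(m+Y_t)=\int_0^1s^{m+Y_t-1}ds$,
\begin{equation}\label{e:integral}
\phi_n(m)=\int_0^1\!\!\int_0^1s^{m-1}\sigma^{n-m}\,ds\,dt.
\end{equation}

(a) Jensen's inequality gives
\[
\phi_n(m)\ge\int_0^1\frac{dt}{m+2n(1-t)}\ge\frac1{2n}\ln\frac nm.
\]
For the upper bound use $s\le e^{-(1-s)}$ and $\sigma\le e^{-(1-s)(1-t^2)}$. The inner integral in (\ref{e:integral}) is then at most $1/(m-1+(n-m)(1-t^2))$. With $\theta:=(m-1)/(n-1)\ge m/(2n)$, this gives
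\[
(n-1)\phi_n(m)\le\int_0^1\frac{dt}{\max\{\theta,1-t^2\}}
\le1+\int_0^{1-\theta}\frac{dt}{1-t^2}\le1+\frac12\ln\frac2\theta.
\]

(b) Let $N:=n-m$. Averaged over $t$, the probability that $m+Y_t=n-k$ is
\[
\binom Nk\int_0^1t^{2k}(1-t^2)^{N-k}dt=\frac{N!}{2\,\Gamma(N+3/2)}\cdot\frac{\Gamma(k+1/2)}{k!}.
\]
As a function of $k$ this is proportional to $b_k$, which proves the formula. The table follows from $b_{k+1}=b_k(2k+1)/(2k+2)$ and prefix sums. All terms are positive, so rounding loses only $O(\log n)$ bits.

(c) For fixed $t>0$, the substitution $q:=s/\sigma$ maps $[0,1]$ onto itself, with $ds=\sigma^2t^{-2}dq$. The integrand of (\ref{e:integral}) becomes $q^{m-1}\sigma^{n+1}t^{-2}$, and $\sigma^{n+1}t^{-2}\ge t^{2n}$. So for any real vector $\xi$,
\[
\xi^T\Phi\xi\ge\frac1{2n+1}\int_0^1q^{d+1}\Big(\sum_i\xi_iq^i\Big)^2dq=\frac{\xi^TA\xi}{2n+1},
\]
where $A:=(1/(d+2+\ell+i))_{\ell,i}$. The matrix $A$ is positive definite with trace less than one, so its least eigenvalue is at least $\det A$. Since $(3d+2)!\,A$ has integer entries, $\det A\ge((3d+2)!)^{-(d+1)}$.
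\end{proof}

\end{document}
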